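\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Sharp step sizes for multiscale integrators]{The sharp step-size window of a multiscale integrator for irreversible Langevin samplers}
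\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the HMM (FLAVORS) integrator, with macro step $\delta$ and micro step $\tau$, for Langevin dynamics with an irreversible drift of size $1/\veps$. The potential is a confining Morse function on $\RR^d$ with finitely many critical points, and the fast motion is ergodic on almost every component of its level sets. Lu and Spiliopoulos proved convergence to the averaged diffusion on a graph when $\delta\ll\tau/\veps\ll\delta^{2/3}$. We prove convergence of the Euler--Maruyama version, up to exit from any large sublevel set, for $\delta\ll\tau/\veps\ll\delta^{1/2}$. As $\delta,\tau/\veps\to0$, both conditions are necessary if the potential has a saddle and the fast motion rests only at critical points. When $(\tau/\veps)^2/\delta$ has a positive limit, we identify the limiting diffusion, including its gluing conditions and invariant measure. For smooth coefficients, a smooth fast step of weak order $p$ that fixes the critical points moves the upper bound to $\delta^{1/(p+1)}$. For Hamiltonian fast motion, a symplectic fast step moves it to any positive power of $\delta$.
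\end{abstract}

\maketitle

\section{Introduction}

This paper determines the step sizes for which a multiscale integrator reproduces the averaged dynamics of an irreversible Langevin sampler. Such a sampler adds to the overdamped Langevin equation a drift of size $1/\veps$ that conserves volume and the potential $U$. The Gibbs measure is unchanged and the sampling improves \cite{HHS,RS}. As $\veps\to0$, the slow motion becomes a diffusion $Y$ on the graph of connected components of the level sets of $U$ \cite{FW93,FWeb,RS}. The equation also becomes stiff.

The FLAVORS integrator of Tao, Owhadi and Marsden \cite{TOM}, a close relative of the seamless heterogeneous multiscale method (HMM) \cite{ERV}, keeps the stiff term for a time $\tau$ in each step of length $\delta$. Write $h=\tau/\veps$. For systems with global slow and fast coordinates, \cite{TOM} proves convergence for $\delta\ll h\ll\delta^{1/2}$ in the case of ODEs, and for $\delta\ll h\ll\delta^{2/3}$ in the case of SDEs. A potential with several wells has no such coordinates. This case was treated by Lu and Spiliopoulos \cite[Theorem 6]{LS}, who obtained convergence to $Y$ for $\delta\ll h\ll\delta^{2/3}$. We know of no later improvement of their theorem. The bias of discretizations at a given strength of the drift is studied in \cite{DPZ,ZMSZ}. Graph limits of schemes for planar stochastic PDEs are obtained in \cite{CS,CLS}, where the fast advection--diffusion is solved exactly.

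Our main result, Theorem~\ref{T:main}, concerns the Euler--Maruyama form of the integrator in any dimension $d\ge2$, with or without the regularizing fast noise used in \cite{LS}. We assume that $U$ is a confining Morse function with finitely many critical points, that the fast motion is ergodic on almost every level component, and that $\delta,h\to0$. Convergence is in path space, from every starting point, up to exit from any large sublevel set. We prove the following.
\begin{itemize}
\item The scheme converges to $Y$ whenever $\delta\ll h\ll\delta^{1/2}$.
\item Both conditions are necessary if $U$ has a saddle and the fast motion rests only at critical points.
\item If $h^2/\delta\to\lambda\in(0,\infty)$, the scheme converges to an explicit diffusion $Y^\lambda$ on the same graph. The discretization changes the drift. With fast noise it also changes the diffusion coefficient, and it can change the branching probabilities at the saddles.
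\end{itemize}
Theorem~\ref{T:other} enlarges the window for smooth coefficients. A smooth fast step of weak order $p$ that fixes the critical points allows $h\ll\delta^{1/(p+1)}$. If the fast motion is the Hamiltonian flow of $U$, a symplectic fast step allows $h\le\delta^{1/N}$ for any fixed $N$.

The proof in \cite{LS} follows Freidlin and Wentzell and estimates exit times and exit probabilities near the vertices. We instead bound the Fisher information of the law of the scheme, uniformly in the stiffness. This forces limiting occupation densities to be continuous across the separatrices, and the gluing conditions follow. In continuous time, graph limits were derived from entropy and Fisher information bounds in \cite{DLPS}, and from Dirichlet forms in \cite{BvR}. The additional work here is to show that such a bound survives a fast step that conserves neither volume nor energy. The accumulation of errors at rate $h^2/\delta$ was pointed out for ODEs in \cite[Section 1.4]{TOM}. Our correction terms are the leading weak error terms in the sense of \cite{TT}, and the symplectic case uses backward error analysis \cite{HLW}.

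Compared with \cite{LS}, we need no growth rates for $U$, no unique ergodicity and no smallness of the fast noise. In one respect we assume more: when fast noise is present, we take all coefficients to be smooth. We prove no rate of convergence and no estimate that is uniform in time.

Section~\ref{S:scheme} describes the integrator, and Section~\ref{S:examples} works out examples. Section~\ref{S:avg} states the assumptions and constructs the limit processes. The theorems are stated and proved in Section~\ref{S:analysis}.

\section{The HMM integrator and its fast step}\label{S:scheme}

Fix $\beta>0$ and $\kappa\ge0$. The sampler is the diffusion in $\RR^d$ given by
\[
dZ^\veps_t=-\nabla U(Z^\veps_t)\,dt+\sqrt{2\beta}\,dW_t+\frac1\veps\wt C(Z^\veps_t)\,dt+\sqrt{\frac\kappa\veps}\,\sigma(Z^\veps_t)\,dW^o_t .
\]
Here $W,W^o$ are independent Wiener processes, $a=\kappa\sigma\sigma^T$ and $\wt C=C+\frac12\dv a$. The generator is $\cL_0+\veps^{-1}\hL$, where
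\[
\cL_0\varphi=-\nabla U\cdot\nabla\varphi+\beta\Delta\varphi,\qquad \hL\varphi=C\cdot\nabla\varphi+\tfrac12\dv(a\nabla\varphi).
\]
We will assume $\dv C=0$, $C\cdot\nabla U=0$ and $a\nabla U=0$. Then, for compactly supported $\varphi$ and for $f$ that is locally a function of $U$,
\begin{equation}\label{E:structure}
\int\hL\varphi\,dz=0,\qquad \hL(f\varphi)=f\,\hL\varphi .
\end{equation}

Let $0<\tau\le\delta$ and $h=\tau/\veps$. The \emph{fast step} $\Psi_h(z,\zeta)$ approximates the motion generated by $\hL$ over time $h$, using a random vector $\zeta$. The integrator is
\begin{equation}\label{E:scheme}
\begin{aligned}
Z'_n&=\Psi_h(\bar Z_{n\delta},\zeta_n)-\tau\nabla U(\bar Z_{n\delta})+\sqrt{2\beta\tau}\,\xi_n,\\
\bar Z_{(n+1)\delta}&=Z'_n-(\delta-\tau)\nabla U(Z'_n)+\sqrt{2\beta(\delta-\tau)}\,\xi'_n .
\end{aligned}
\end{equation}
All random inputs are independent, and $\xi_n,\xi_n'$ are standard normal. We set $\bar Z_t=\bar Z_{\lfloor t/\delta\rfloor\delta}$. The scheme of \cite{LS} has the Euler--Maruyama fast step
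\begin{equation}\label{E:euler}
\Psi_h(z,\zeta)=z+h\wt C(z)+\sqrt h\,a^{1/2}(z)\zeta,\qquad\zeta\text{ standard normal}.
\end{equation}
Writing $a^{1/2}$ in place of $\sqrt\kappa\,\sigma$ does not change the law. For $\tau=\delta$ this is the ordinary Euler--Maruyama scheme. We also consider more accurate fast steps.

\begin{definition}\label{D:order}
Let $p\ge1$ be an integer. A fast step is a \emph{smooth method of weak order $p$} if $\zeta$ is bounded and $\Psi_h(z,\zeta)=\psi(\sqrt h,z,\zeta)$, where $\psi(s,z,\zeta)$ is smooth near $\{s=0\}$ and the following hold.
\begin{enumerate}
\item $\psi(s,z,\zeta)=z$ if $s=0$ or $\nabla U(z)=0$.
\item For each smooth $\varphi$, locally uniformly in $z$,
\[
\EE\varphi(\Psi_h(z,\zeta))=\sum_{k=0}^p\frac{h^k}{k!}\hL^k\varphi(z)+O(h^{p+1}).
\]
\end{enumerate}
\end{definition}

For $\kappa=0$ and smooth $C$, every Runge--Kutta method of order $p$ is of this kind.

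The exact fast motion conserves $U$. We measure the energy error of the fast step by
\begin{equation}\label{E:BV}
B(z)=\lim_{h\to0}\frac{\EE[U(\Psi_h(z,\zeta))-U(z)]}{h^{p+1}},\qquad
V(z)=\lim_{h\to0}\frac{\EE[(U(\Psi_h(z,\zeta))-U(z))^2]}{h^{p+1}} .
\end{equation}
Section~\ref{S:steps} shows that these limits exist. For \eqref{E:euler} we take $p=1$, and, summing over repeated indices,
\begin{equation}\label{E:BVeuler}
B=\tfrac12\wt C_i\wt C_j\,\partial_{ij}U+\tfrac12\wt C_ia_{jk}\,\partial_{ijk}U+\tfrac18a_{ij}a_{kl}\,\partial_{ijkl}U,\qquad V=\tfrac12\tr\bigl[(aD^2U)^2\bigr].
\end{equation}
If $\kappa=0$, this means $B=\frac12C^TD^2U\,C$ and $V=0$.

\section{Examples}\label{S:examples}

We first show what the limit $h^2/\delta\to\lambda$ looks like for the fast step \eqref{E:euler} in the plane. Let $U$ be smooth and $C=J\nabla U$, with $J=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$. The limit process replaces the Gibbs weight $e^{-U/\beta}$ by a weight $e^{-H}$. The function $H$ depends on the level curve and is given by \eqref{E:H} below.

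Let $\kappa=0$. Then $B=-\frac12(DC\,C)\cdot\nabla U$ and $\dv(DC\,C)=-2\det D^2U$. Let $G$ be the region enclosed by a level curve of energy $x$. The divergence theorem turns \eqref{E:H} into
\[
\beta H'(x)=1-\lambda\,\frac{\int_G\det D^2U\,dz}{\int_G\Delta U\,dz}.
\]
For $U=|z|^2/2$ and $\lambda<2$, the limit therefore samples at temperature $\beta/(1-\lambda/2)$.

Next take the double well $U=\frac14(z_1^2-1)^2+z_2^2$ of \cite[Section 3]{LS}. Here $\det D^2U=2\Delta U-4$, so
\[
\beta H'(x)=1-2\lambda+\frac{4\lambda|G|}{\int_G\Delta U\,dz}.
\]
This tends to $1-\lambda$ at the two minima. As $x\to\infty$ we have $|G|\asymp x^{3/4}$ and $\int_G\Delta U\asymp x^{5/4}$. By \eqref{E:rec} below, the limit process is positive recurrent exactly when $\lambda\le1/2$.

The experiments in \cite{LS} are consistent with this scaling. For this potential, the HMM runs there are stable at $h^2/\delta=0.1$, $0.4$ and $0.5$, and unstable at $0.9$. The reported stability thresholds of the ordinary Euler--Maruyama scheme are $(\delta,\veps)=(0.005,0.0825)$ and $(0.001,0.038)$. They correspond to $h^2/\delta\approx0.73$ and $0.69$, while $h^{3/2}/\delta\approx3.0$ and $4.3$. For this separable potential the symplectic Euler method is explicit, so the larger window of Theorem~\ref{T:other}(ii) is available at no extra cost per step.

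Finally, keep the double well and add fast noise with $a=\rho\,CC^T$, where $\rho$ is a smooth, positive, strictly increasing function of $z_1$. Then $V=\frac12\rho^2(C^TD^2U\,C)^2$. By \eqref{E:A}, the gluing weight of a well is the integral of $\beta|\nabla U|+\lambda V/(2|\nabla U|)$ over its separatrix loop. The two weights are equal for the true averaged process. For every $\lambda>0$ the right well has the larger weight.

\section{The averaged processes}\label{S:avg}

\begin{condition}\label{C:U}
We have $d\ge2$, $U\in\mathcal C^2(\RR^d)$, and $U(z)\to\infty$ as $|z|\to\infty$. The critical points of $U$ are nondegenerate and finite in number. The field $C$ is $\mathcal C^1$, with $\dv C=0$ and $C\cdot\nabla U=0$.
\end{condition}

Let $Q:\RR^d\to\Gamma$ collapse each connected component of each level set of $U$ to a point. Then $\Gamma$ is a finite tree with one unbounded edge. A point of the edge $I_i$ is written $(x,i)$, where $x$ is the value of $U$, and primes denote derivatives in $x$. The exterior vertices correspond to extrema of $U$, and the interior vertices to components containing saddles.

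Inside an edge, put $d_i(x)=Q^{-1}(x,i)$, let $\ell$ be surface measure, and define
\[
T(x,i)=\oint_{d_i(x)}\frac{d\ell}{|\nabla U|},\qquad d\mu_{x,i}=\frac{d\ell}{T(x,i)|\nabla U|},\qquad \wh\phi(x,i)=\int\phi\,d\mu_{x,i}.
\]
We set $\wh\phi=0$ at the vertices. The coarea formula and the divergence theorem give
\begin{equation}\label{E:coarea}
\int\phi\,dz=\sum_i\int_{I_i}\wh\phi\,T\,dx,\qquad \bigl(T\,\wh{v\cdot\nabla U}\bigr)'=T\,\wh{\dv v}
\end{equation}
for integrable $\phi$ and for vector fields $v$ that are $\mathcal C^1$ off the critical points.

\begin{condition}\label{C:fast}
One of the following holds.
\begin{enumerate}
\item $\kappa=0$, and the flow of $C$ is ergodic with respect to $\mu_{x,i}$ for Lebesgue almost every $(x,i)$.
\item $\kappa>0$, the functions $U,C,a$ are $\mathcal C^\infty$, and $a\nabla U=0$. On each compact set there is $c>0$ such that $\xi^Ta\xi\ge c|\nabla U|^2|\xi|^2$ whenever $\xi\perp\nabla U$.
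\end{enumerate}
\end{condition}

In the plane, the ergodicity in (1) holds if $C$ vanishes only at critical points. In both cases, for almost every $(x,i)$,
\begin{equation}\label{E:erg}
\varrho\in L^1(\mu_{x,i})\ \text{ and }\ \int\varrho\,\hL\varphi\,d\mu_{x,i}=0\ \text{ for all }\varphi\in\mathcal C_c^\infty\quad\Longrightarrow\quad\varrho\text{ is constant}.
\end{equation}
In case (1), this is because $\varrho\,\mu_{x,i}$ is invariant under the flow. In case (2), $\hL$ restricts to an elliptic diffusion generator on the compact connected manifold $d_i(x)$, with invariant measure $\mu_{x,i}$.

Let $r(z)$ be the minimum of $1$ and the distance from $z$ to the critical points. On compact sets, $|\nabla U|\asymp r$. Call a pair $(B,V)$ \emph{admissible} if $B$ is continuous, $V\ge0$ is $\mathcal C^1$, and near the critical points
\[
B=O(r^2),\qquad V=O(r^4),\qquad\nabla V=O(r^3).
\]
Differentiating $C\cdot\nabla U=0$ and $a\nabla U=0$ shows that $C$ and $a$ vanish at the critical points. Since $a\ge0$, it follows that $a=O(r^2)$ and $\wt C=O(r)$. Thus the pair \eqref{E:BVeuler} is admissible.

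Given an admissible pair and $\lambda\ge0$, define on each edge
\[
\cL^\lambda g=\bigl(\wh{\cL_0U}+\lambda\wh B\bigr)g'+\bigl(\beta\wh{|\nabla U|^2}+\tfrac\lambda2\wh V\bigr)g''.
\]
By \eqref{E:coarea}, $\cL^\lambda g=T^{-1}e^{H}(Ae^{-H}g')'$, where
\begin{align}
A&=T\bigl(\beta\wh{|\nabla U|^2}+\tfrac\lambda2\wh V\bigr),\label{E:A}\\
H'&=\frac{\wh{|\nabla U|^2}-\lambda\wh B+\frac\lambda2\wh{V_1}}{\beta\wh{|\nabla U|^2}+\frac\lambda2\wh V},\qquad V_1=\dv\frac{V\nabla U}{|\nabla U|^2}.\label{E:H}
\end{align}
Since $B$ and $V_1$ are $O(r^2)$, the function $H'$ is bounded on bounded parts of $\Gamma$. As $\Gamma$ is a tree, we may take $H$ continuous on $\Gamma$. For $\lambda=0$ we have $H=x/\beta$.

We need one geometric fact. Every regular point of $U$ is the center of a \emph{box}, that is, a neighborhood with $\mathcal C^2$ coordinates $(x,w)$ ranging over an interval times a ball, with $x=U$. Let $O$ be an interior vertex. Let $N_O$ be the preimage of a small connected open neighborhood of $O$, with the critical points removed. This set is connected, since $Q$ is proper with connected fibers and $d\ge2$. A small box centered on $Q^{-1}(O)$ is cut by $Q^{-1}(O)$ into two halves, each lying over a single edge.

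\emph{Every edge at $O$ carries such a half box.} Otherwise the part of $N_O$ over that edge would be open and closed in $N_O$. It is not all of $N_O$, because $Q^{-1}(O)$ contains regular points.

\begin{lemma}\label{L:coef}
At an interior vertex $O$, the function $A$ has a finite positive limit $A_i(O)$ along each adjacent edge $I_i$. Near an exterior vertex of level $x_0$,
\[
A\asymp|x-x_0|^{d/2},\qquad A\le c|x-x_0|\,T .
\]
Suppose $g$ is continuous on $\Gamma$ and $\mathcal C^2$ inside the edges, and $\cL^\lambda g$ is bounded near the vertices. Then $g'$ is bounded near the vertices and has one-sided limits $g_i'(O)$ at interior vertices.
\end{lemma}

\begin{proof}
By \eqref{E:coarea}, $T$ is integrable near the vertices and $|A'|\le cT$ there. So the limits $A_i(O)$ exist, and the half box over $I_i$ makes them positive.

Near an extremum, let $G$ be the region enclosed by $d_i(x)$. Since $\Delta U\neq0$ there, $A\asymp|\int_G\Delta U|\asymp|G|\asymp|x-x_0|^{d/2}$. The second bound follows from $|\nabla U|^2\le c|x-x_0|$.

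Finally, $(Ae^{-H}g')'=O(T)$, which gives the claim at interior vertices. At an exterior vertex it gives $Ae^{-H}g'=c_0+O(|G|)$. Since $g$ is bounded and $\int dx/A$ diverges there, $c_0=0$. Hence $g'$ is bounded.
\end{proof}

\begin{definition}\label{D:Y}
Let $\cD$ consist of the continuous functions $g$ on $\Gamma$ that are $\mathcal C^2$ inside the edges, for which $\cL^\lambda g$ extends continuously to $\Gamma$, and which satisfy
\begin{equation}\label{E:glue}
\sum_{i:\,I_i\sim O}\pm A_i(O)\,g_i'(O)=0
\end{equation}
at each interior vertex $O$. The sum is over the adjacent edges, with sign $+$ for edges above $O$ and $-$ for edges below. We write $Y^\lambda$ for the diffusion on $\Gamma$ with generator $(\cL^\lambda,\cD)$, defined up to its explosion time, and we put $Y=Y^0$.
\end{definition}

The process $Y$ is the averaging limit of $Q(Z^\veps)$ \cite{FWeb,RS}. We use the following known facts. Let $R$ exceed all critical values and put $\Gamma_R=\{x\le R\}$. By Lemma~\ref{L:coef}, interior vertices are regular boundary points of the edges and exterior vertices are inaccessible. Hence $\cL^\lambda$, with \eqref{E:glue} and reflection at level $R$, generates a Feller process on $\Gamma_R$ with continuous paths \cite[Section 3]{FW93}, \cite[Theorem 8.2.1]{FW}. Up to the hitting time of $R$, this process is $Y^\lambda$. The martingale problem for a Feller generator, stopped on leaving an open set, has a unique solution \cite[Theorems 4.4.1 and 4.6.1]{EK}.

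By the usual one-dimensional criterion, $Y^\lambda$ is positive recurrent if and only if, on the unbounded edge,
\begin{equation}\label{E:rec}
\int^\infty\frac{e^{H}}{A}\,dx=\infty\qquad\text{and}\qquad\int^\infty Te^{-H}\,dx<\infty .
\end{equation}
In that case it does not explode, and its invariant law is the image under $Q$ of the probability measure
\[
\pi^\lambda(dz)\propto e^{-H(Q(z))}\,dz .
\]
For $\lambda=0$, the Cauchy--Schwarz inequality shows that \eqref{E:rec} holds if $\int(1+|\nabla U|^2)e^{-U/\beta}dz<\infty$. The measure $\pi^0$ is the Gibbs measure.

We say that $\Gamma$-valued processes \emph{converge locally} if, for every large $R$, the processes stopped on first reaching $\{x\ge R\}$ converge in distribution in the Skorokhod space $D([0,\infty);\Gamma)$. If the limit does not explode, this implies convergence without stopping.

\section{Analysis of the integrator}\label{S:analysis}

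All limits are taken along a sequence of parameters with
\[
0<\tau\le\delta,\qquad\delta\to0,\qquad h=\tau/\veps\to0 .
\]
The initial points $\bar Z_0$ converge to an arbitrary $z_0\in\RR^d$, and the limit processes start at $Q(z_0)$.

\begin{theorem}\label{T:main}
Assume Conditions~\ref{C:U} and~\ref{C:fast}. Let $\bar Z$ be given by \eqref{E:scheme} and \eqref{E:euler}, and let $(B,V)$ be given by \eqref{E:BVeuler}.
\begin{enumerate}
\item[(i)] If $h/\delta\to\infty$ and $h^2/\delta\to\lambda\in[0,\infty)$, then $Q(\bar Z)$ converges locally to $Y^\lambda$.
\item[(ii)] In the setting of (i), let $\phi$ be bounded and continuous on $\RR^d$. If $Y^\lambda$ does not explode, then
\[
\Bigl(Q(\bar Z),\int_0^\cdot\phi(\bar Z_s)\,ds\Bigr)\Longrightarrow\Bigl(Y^\lambda,\int_0^\cdot\wh\phi(Y^\lambda_s)\,ds\Bigr).
\]
If \eqref{E:rec} holds, then
\[
\lim_{t\to\infty}\lim_{\delta\to0}\frac1t\int_0^t\EE\phi(\bar Z_s)\,ds=\int\phi\,d\pi^\lambda ,
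\]
and every tight sequence of invariant laws of the schemes converges weakly to $\pi^\lambda$.
\item[(iii)] Suppose that $|\nabla U|$ is not constant on some $d_i(x)$, as is the case whenever $U$ has a saddle. If $\kappa=0$, suppose also that $C$ vanishes only at critical points. Then $Q(\bar Z)$ converges locally to $Y$ if and only if
\[
\frac{\delta\veps}{\tau}\to0\qquad\text{and}\qquad\Bigl(\frac\tau\veps\Bigr)^2\frac1\delta\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:other}
Assume Conditions~\ref{C:U} and~\ref{C:fast} with $U,C\in\mathcal C^\infty$. Let $\bar Z$ be given by \eqref{E:scheme}, and let $h/\delta\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $\Psi_h$ is a smooth method of weak order $p$ and $h^{p+1}/\delta\to\lambda\in[0,\infty)$. Then the conclusions of Theorem~\ref{T:main}(i) and (ii) hold with $(B,V)$ given by \eqref{E:BV}.
\item[(ii)] Suppose that $\kappa=0$ and $C=J\nabla U$, with $J$ constant, invertible and antisymmetric. Let $\Psi_h(z)=z+hC(z)+O(h^2)$ be smooth in $(h,z)$ and symplectic, that is, $D\Psi_hJD\Psi_h^T=J$. If $h^N\le\delta$ for some fixed integer $N$, the same conclusions hold with $\lambda=0$.
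\end{enumerate}
\end{theorem}

Both theorems are reduced to one statement about Markov chains. For $R$ above all critical values, let $\cT_R$ be the set of continuous functions on $\Gamma$ that are $\mathcal C^2$ inside the edges, constant near each vertex, and constant on a neighborhood of $\{x\ge R\}$. For $g\in\cT_R$, the function $g\circ Q$ is $\mathcal C^2$ on $\RR^d$. We write $g',g''$ also for $g'\circ Q$ and $g''\circ Q$.

\begin{condition}\label{C:step}
There are $\lambda\ge0$ and an admissible pair $(B,V)$ with the following property. For every large $R$, one macro step of the scheme from a point $z$ with $U(z)\le R$ can be written as
\begin{equation}\label{E:step}
F(z)-\delta\nabla U(z)+\sqrt{2\beta\delta}\,\eta+e(z),\qquad\sup_{U(z)\le R}\EE\bigl[|e(z)|^2\wedge\delta\bigr]=o(\delta^2).
\end{equation}
Here $\eta$ is standard normal, and $F$ is a random homeomorphism of $\RR^d$, independent of $\eta$, such that:
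\begin{enumerate}
\item[(a)] $F$ is $2$-Lipschitz and is the identity outside a closed ball $K\supset\{U\le R\}$ that does not depend on $\delta$. Also, $\sup_z|F(z)-z|$ is bounded by a deterministic $o(1)$.
\item[(b)] $\EE|F^{-1}(E)|\le(1+c\delta)|E|$ for all Borel sets $E$, where $|\cdot|$ is Lebesgue measure.
\item[(c)] $\EE\varphi(F(z))=\varphi(z)+h\hL\varphi(z)+o(h)$ uniformly in $z$, for each $\varphi\in\mathcal C_c^\infty(\{U<R\})$.
\item[(d)] For each $g\in\cT_R$ there are functions $f_\delta$ with $\|f_\delta-g\circ Q\|_{\mathcal C^2}\to0$ and, uniformly in $z$,
\[
\EE f_\delta(F(z))=f_\delta(z)+\delta\lambda\bigl(Bg'+\tfrac12Vg''\bigr)(z)+o(\delta).
\]
\end{enumerate}
\end{condition}

The error $e(z)$ may depend on all the randomness of the step.

\begin{proposition}\label{P:abstract}
Assume Conditions~\ref{C:U}--\ref{C:step} and $h/\delta\to\infty$. Then the conclusions of Theorem~\ref{T:main}(i) and (ii) hold.
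\end{proposition}

We prove the proposition in Sections~\ref{S:edges} and~\ref{S:vertices}. Condition~\ref{C:step} is verified in Section~\ref{S:steps}, and necessity is proved in Section~\ref{S:necessity}. Constants $c$ may depend on $R$ but not on $\delta,\tau,\veps$.

\subsection{Motion inside the edges}\label{S:edges}

Fix $R$. With independent copies $(F_n,\eta_n,e_n)$ of $(F,\eta,e)$, define the localized chain
\[
X_{n+1}=F_n(Z_n)+\sqrt{2\beta\delta}\,\eta_n,\qquad Z_{n+1}=X_{n+1}+\rho_n .
\]
Here $\rho_n=-\delta\nabla U(Z_n)+e_n(Z_n)\one\{|e_n(Z_n)|^2\le\delta\}$ if $U(Z_n)\le R$, and $\rho_n=0$ otherwise. Thus
\begin{equation}\label{E:rho}
|\rho_n|\le c\sqrt\delta,\qquad\EE\bigl[|\rho_n|^2\,\big|\,Z_n\bigr]\le c\delta^2 .
\end{equation}
Write $Z(t)=Z_{\lfloor t/\delta\rfloor}$, and let $P$ be the transition operator. By \eqref{E:step}, $\PP(|e(z)|^2>\delta)=o(\delta)$. So on a bounded time interval, with probability $1-o(1)$, the chains $Z$ and $\bar Z$ agree until they leave $\{U\le R\}$.

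The function $\omega=\dist(\cdot,K)^2$ satisfies $\omega\circ F=\omega$ and $\omega(z+y)\le\omega(z)+\nabla\omega(z)\cdot y+|y|^2$. Also $\nabla\omega(F_n(Z_n))=0$ whenever $\rho_n\neq0$. Hence $\EE\omega(Z_{n+1})\le\EE\omega(Z_n)+c\delta$, and
\begin{equation}\label{E:moment}
\EE_z|Z_n|^2+\EE_z|X_n|^2\le c(1+|z|^2+n\delta).
\end{equation}

\begin{lemma}\label{L:onestep}
For $\varphi$, $g$ and $f_\delta$ as in Condition~\ref{C:step}, uniformly on $\RR^d$,
\begin{align}
P\varphi-\varphi&=h\hL\varphi+\delta\cL_0\varphi+o(h+\delta),\label{E:fastgen}\\
Pf_\delta-f_\delta&=\delta\Bigl[(\cL_0U+\lambda B)g'+\bigl(\beta|\nabla U|^2+\tfrac\lambda2V\bigr)g''\Bigr]+o(\delta).\label{E:slowgen}
\end{align}
\end{lemma}

\begin{proof}
Put $f=g\circ Q$ and expand $f_\delta$ to second order around $F(z)$. The remainder has expectation $o(\delta)$, because $D^2f$ is uniformly continuous and $\|f_\delta-f\|_{\mathcal C^2}\to0$. The term linear in $\eta$ has mean zero by independence, and the truncated error has first absolute moment $o(\delta)$. By (a) and \eqref{E:rho},
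\[
Pf_\delta(z)=\EE f_\delta(F(z))+\delta\cL_0f(z)+o(\delta).
\]
The same holds with $\varphi$ in place of $f_\delta$ and $f$. Now use (c) and (d).
\end{proof}

Let $Q_R:\RR^d\to\Gamma_R$ agree with $Q$ on $\{U\le R\}$ and send $\{U>R\}$ to the point of level $R$.

\begin{lemma}\label{L:tight}
The processes $Q_R(Z(\cdot))$ are tight, and their limit points have continuous paths.
\end{lemma}

\begin{proof}
Let $f=g\circ Q$ with $g\in\cT_R$. By \eqref{E:slowgen}, $|\EE_zf(Z_n)-f(z)|\le c_gn\delta+o(1)$, uniformly in $z$ and $n$. The same holds for $f^2$, so
\[
\EE_z(f(Z_n)-f(z))^2\le c_gn\delta+o(1).
\]
The strong Markov property and Aldous's criterion give tightness of $f(Z(\cdot))$. The algebra $\cT_R$ contains the constants and separates the points of the compact space $\Gamma_R$. It is therefore dense in $\mathcal C(\Gamma_R)$, and tightness follows from \cite[Theorem 3.9.1]{EK}. By (a) and \eqref{E:rho}, the largest jump on a bounded time interval tends to zero in probability.
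\end{proof}

\subsection{Behavior at the vertices}\label{S:vertices}

The functions in $\cT_R$ are constant near the vertices, so they cannot by themselves determine the gluing conditions. The missing information comes from regularity of the law. For a random vector $X$ with density $\varrho$, put
\[
S(X)=-\int\varrho\log\varrho,\qquad \mathcal I(X)=\int\frac{|\nabla\varrho|^2}{\varrho}.
\]
Let $X$ have finite variance, and let $\eta$ be an independent standard normal vector. We use three classical inequalities; see \cite{DCT}:
\begin{align}
S(X+\sqrt t\,\eta)&\ge S(X)+\tfrac t2\,\mathcal I(X+\sqrt t\,\eta),\label{E:debruijn}\\
e^{2S(X+\sqrt t\,\eta)/d}&\ge e^{2S(X)/d}+2\pi et,\label{E:epi}\\
e^{2S(X)/d}&\le 2\pi e\,\EE|X|^2/d .\label{E:maxent}
\end{align}
The first combines de Bruijn's identity with the decrease of $\mathcal I$ under convolution. The second is the entropy power inequality. The third says that Gaussians maximize entropy.

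The next lemma uses the logarithmic Harnack inequality for the heat semigroup, in the manner of the entropy--transport estimates of \cite{BGL}. It lets Gaussian noise absorb a perturbation that has no regularity.

\begin{lemma}\label{L:entropy}
Let $X,X'$ have finite variance, with $S(X)$ finite. Let $F$ be independent of $X$ and satisfy (a) and (b). If $\eta$ is standard normal and independent of $X'$, then
\[
S(X'+\sqrt t\,\eta)\ge S(X)-c\delta-\frac{\EE|X'-F(X)|^2}{2t}.
\]
\end{lemma}

\begin{proof}
Let $\varrho$ be the density of $X'+\sqrt t\,\eta$. It is bounded, and $|\log\varrho|$ grows at most quadratically. Let $\gamma_t$ be the density of $\sqrt t\,\eta$. The relative entropy of $N(y',tI)$ with respect to $N(y,tI)$ is $|y-y'|^2/(2t)$, so the entropy inequality gives
\[
(\gamma_t*\log\varrho)(y')\le\log(\gamma_t*\varrho)(y)+\frac{|y-y'|^2}{2t}.
\]
Set $y'=X'$ and $y=F(X)$, and take expectations. The left side becomes $-S(X'+\sqrt t\,\eta)$. Put $w(z)=\EE(\gamma_t*\varrho)(F(z))$. Then $\int w\le1+c\delta$ by (b), and two applications of Jensen's inequality give
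\[
\EE\log(\gamma_t*\varrho)(F(X))\le\EE\log w(X)\le-S(X)+\log\int w\le-S(X)+c\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{L:fisher}
For $0<s<t$ and small $\delta$, the integral $\int_s^t\mathcal I(X_{\lfloor u/\delta\rfloor})\,du$ is bounded, uniformly in $\delta$ and in initial points from a bounded set.
\end{lemma}

\begin{proof}
For $n\ge1$, $X_n$ has a bounded density and finite variance, so $S_n=S(X_n)$ is finite. Apply Lemma~\ref{L:entropy} with $X=X_n$, $F=F_n$, $X'=F_n(Z_n)$ and variance $\beta\delta$. By (a) and \eqref{E:rho}, $\EE|F_n(Z_n)-F_n(X_n)|^2\le c\delta^2$. Hence
\[
S\bigl(F_n(Z_n)+\sqrt{\beta\delta}\,\eta\bigr)\ge S_n-c\delta .
\]
Adding a second independent Gaussian of variance $\beta\delta$ gives the law of $X_{n+1}$. So \eqref{E:debruijn} and \eqref{E:epi} yield
\[
S_{n+1}\ge S_n-c\delta+\tfrac12\beta\delta\,\mathcal I(X_{n+1}),\qquad e^{2S_{n+1}/d}\ge e^{-c\delta}e^{2S_n/d}+\beta\delta .
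\]
Since $e^{2S_1/d}\ge\beta\delta$, the second inequality gives $e^{2S_n/d}\ge\beta n\delta\,e^{-cn\delta}$. Together with \eqref{E:maxent} and \eqref{E:moment}, this bounds $|S_n|$ for $s/2\le n\delta\le t$. Now sum the first inequality over $n$.
\end{proof}

\begin{lemma}\label{L:occupation}
Let $0<s<t$, take a bounded sequence of initial points, and put $\nu_\delta=\int_s^t\mathrm{Law}(Z(u))\,du$. These measures are tight, and every limit point $\nu$ has a density. On $\{U<R\}$ the density has the form $q\circ Q$, where $q$ is continuous inside the edges and at the interior vertices.
\end{lemma}

\begin{proof}
Tightness follows from \eqref{E:moment}. By \eqref{E:rho}, replacing $Z_n$ by $X_n$ does not change the limit. Let $\varrho_\delta$ be the density of the measure so obtained. By the Cauchy--Schwarz inequality and Lemma~\ref{L:fisher},
\[
4\int|\nabla\sqrt{\varrho_\delta}|^2\le\int_s^t\mathcal I(X_{\lfloor u/\delta\rfloor})\,du\le c .
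\]
By Rellich's theorem, $\nu$ has a density $\varrho$ with $\sqrt\varrho\in W^{1,2}(\RR^d)$. In particular $\varrho\in W^{1,1}(\RR^d)$.

Sum \eqref{E:fastgen} along the chain between times $s$ and $t$, and multiply by $\delta/h\to0$. This gives $\int\varrho\,\hL\varphi=0$ for $\varphi\in\mathcal C_c^\infty(\{U<R\})$, and by approximation for $\varphi\in\mathcal C_c^2(\{U<R\})$. Take $\varphi=(g\circ Q)\varphi_1$, with $g$ supported inside an edge and $\varphi_1$ in a countable dense family. By \eqref{E:structure} and \eqref{E:coarea}, the hypothesis of \eqref{E:erg} holds for almost every $(x,i)$ with $x<R$. Hence $\varrho=q\circ Q$ almost everywhere on $\{U<R\}$.

In a box contained in $\{U<R\}$, $\varrho$ is a $W^{1,1}$ function of the coordinate $x$ alone, so it has a continuous version. Thus we may take $\varrho$ continuous at all regular points of $\{U<R\}$, and $q$ continuous inside the edges.

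Let $O$ be an interior vertex. Each edge $I_i\sim O$ carries a half box, so $q$ has a finite limit $q_i(O)$ along it. Define a function on $N_O$ to be $q_i(O)$ over $I_i$, and $\varrho$ on $Q^{-1}(O)$. By continuity of $\varrho$ in boxes, this function is locally constant. Since $N_O$ is connected, all the $q_i(O)$ are equal.
\end{proof}

\begin{lemma}\label{L:martingale}
Let $g\in\cD$ vanish on a neighborhood of $\{x\ge R\}$, and let $0<s<t$. Then, locally uniformly in $z$,
\[
\EE_z\Bigl[g(Q(Z(t)))-g(Q(Z(s)))-\int_s^t\cL^\lambda g(Q(Z(u)))\,du\Bigr]\to0 .
\]
\end{lemma}

\begin{proof}
It is enough to consider a bounded sequence of initial points along which $\nu_\delta\to\nu$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$. Put $\vartheta_k=\vartheta(k\dist(\cdot,\text{vertices}))$ on $\Gamma$, with distance measured in $x$.

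Since $\Gamma$ is a tree, there is $g_k\in\cT_R$ with $g_k'=\vartheta_kg'$ and $g_k=0$ on $\{x\ge R\}$. By Lemma~\ref{L:coef}, $g'$ is bounded, so $g_k\to g$ uniformly. The average of the bracket in \eqref{E:slowgen} over $d_i(x)$ is $\cL^\lambda g$. Applying \eqref{E:slowgen} to $g_k$ and using Lemma~\ref{L:occupation}, we get, for fixed $k$,
\[
\lim_{\delta\to0}\EE\bigl[g_k(Q(Z(t)))-g_k(Q(Z(s)))\bigr]
=\sum_i\int_{I_i}\vartheta_k\,(\cL^\lambda g)\,qT\,dx+\sum_i\int_{I_i}\vartheta_k'\,Ag'q\,dx .
\]

Let $k\to\infty$. By dominated convergence, the first sum tends to $\int(\cL^\lambda g)\circ Q\,d\nu$. In the second sum, the contribution of an interior vertex $O$ tends to
\[
q(O)\sum_{i:\,I_i\sim O}\pm A_i(O)g_i'(O)=0,
\]
by continuity of $q$ and \eqref{E:glue}. Near an exterior vertex, Lemma~\ref{L:coef} gives $|\vartheta_k'Ag'|\le cT$. The contribution there is at most $c$ times the $\nu$-measure of a ball shrinking to the extremum, so it also tends to zero.

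Finally, $(\cL^\lambda g)\circ Q$ is bounded and continuous, so its integral against $\nu_\delta$ tends to its integral against $\nu$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:abstract}]
Let $\cY$ be a limit point of $Q_R(Z(\cdot))$. For $g$ as in Lemma~\ref{L:martingale}, put $M_t=g(\cY_t)-\int_0^t\cL^\lambda g(\cY_u)\,du$. Let $0\le s_0<s<t$, and let $\Xi$ be a bounded continuous function of the path at finitely many times in $[0,s_0]$. The Markov property at step $\lceil s_0/\delta\rceil$, the bound \eqref{E:moment} and Lemma~\ref{L:martingale} give $\EE[\Xi(M_t-M_s)]=0$. Letting $s\downarrow s_0$ shows that $M$ is a martingale.

Let $R'<R''<R$ be large levels. Any function in the domain of the reflected generator on $\Gamma_R$ can be cut off smoothly between $R''$ and $R$. Hence $\cY$ solves the martingale problem stopped at $R''$, and has the law of $Y^\lambda$ up to that time. The diffusion $Y^\lambda$ exceeds $R'$ immediately after reaching it, so stopping at $R'$ is almost surely continuous at $\cY$. Since $Z$ and $\bar Z$ agree with probability $1-o(1)$ until they leave $\{U\le R\}$, this proves local convergence.

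For (ii), put $w=(\phi-\wh\phi\circ Q)\one\{U<R\}$. This function is bounded and continuous almost everywhere. It has integral zero against every limit measure in Lemma~\ref{L:occupation}. An initial time interval $[0,s]$ contributes at most $s\|w\|_\infty$ to a time integral. Arguing along subsequences, we conclude that for each $t$
\[
\alpha_\delta:=\sup_{U(z)\le R,\ n\delta\le t}\Bigl|\EE_z\,\delta\sum_{k<n}w(Z_k)\Bigr|\to0 .
\]
By the Markov property, for $n\delta\le t$,
\[
\EE\Bigl(\delta\sum_{k<n}w(Z_k)\Bigr)^2\le2\delta\sum_{k<n}\EE\Bigl[w(Z_k)\,\delta\sum_{k\le l<n}w(Z_l)\Bigr]\le2t\|w\|_\infty\alpha_\delta .
\]
The time integrals of $w$ are uniformly Lipschitz, so they tend to zero in probability, uniformly on $[0,t]$.

By Lemma~\ref{L:occupation}, the limit process spends no time at the vertices, and $\wh\phi$ is continuous elsewhere. If $Y^\lambda$ does not explode, the continuous mapping theorem and $R\to\infty$ give the joint convergence. Under \eqref{E:rec}, the double limit follows from the ergodic theorem for $Y^\lambda$.

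Finally, suppose that invariant laws $\pi_\delta$ converge weakly to $\pi_*$ along a subsequence. The convergence just proved holds for every convergent sequence of initial points. Therefore
\[
\int\phi\,d\pi_*=\lim_{\delta\to0}\frac1t\int_0^t\EE_{\pi_\delta}\phi(\bar Z_s)\,ds=\int\Bigl(\frac1t\int_0^t\EE_{Q(z)}\wh\phi(Y^\lambda_s)\,ds\Bigr)\pi_*(dz).
\]
Letting $t\to\infty$ gives $\pi_*=\pi^\lambda$.
\end{proof}

\subsection{The three fast steps}\label{S:steps}

We now verify Condition~\ref{C:step}, starting with two observations. First, for any choice of $F$ depending only on $\zeta$, a step of \eqref{E:scheme} from $z$ has the form in \eqref{E:step}, with
\[
\eta=\frac{\sqrt\tau\,\xi+\sqrt{\delta-\tau}\,\xi'}{\sqrt\delta},\qquad e(z)=\Psi_h(z,\zeta)-F(z)-(\delta-\tau)\bigl(\nabla U(Z')-\nabla U(z)\bigr).
\]
Suppose that (a) holds and that, uniformly on $\{U\le R\}$,
\begin{equation}\label{E:close}
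\Psi_h(z,\zeta)-F(z)=o(\delta)\quad\text{outside an event of probability }o(\delta).
\end{equation}
Outside this event and $\{|\xi|>\delta^{-1/4}\}$, we have $Z'-z=o(1)$ and hence $e(z)=o(\delta)$. This gives the error bound in \eqref{E:step}.

Second, put $\cE=U(F(z))-U(z)$, and let $f=g\circ Q$ with $g\in\cT_R$. By (a), either $z$ and $F(z)$ lie over the same edge, or $f$ is constant on a ball containing both. Taylor's formula for $g$ gives, uniformly in $z$,
\begin{equation}\label{E:taylor}
\EE f(F(z))-f(z)=g'\,\EE\cE+\bigl(\tfrac12g''+o(1)\bigr)\EE\cE^2 .
\end{equation}
For small $\delta$, the left side vanishes when $U(z)>R$.

Below, $\chi$ is a smooth function of $U$ with values in $[0,1]$, equal to $1$ on $\{U\le R+1\}$ and to $0$ on $\{U\ge R+2\}$.

\begin{proof}[Proof of Theorem~\ref{T:main}(i) and (ii)]
Put $v=\chi^2\wt C$, $b=\chi a^{1/2}$ and $\bar\zeta=\zeta\one\{|\zeta|\le h^{-1/4}\}$, and let
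\[
F(z)=z+hv(z)+\sqrt h\,b(z)\bar\zeta .
\]
The truncation has probability $o(h^2)$, and $h^2=O(\delta)$, so \eqref{E:close} holds. The odd moments of $\bar\zeta$ vanish. Its even moments differ from the Gaussian ones by less than any power of $h$. Thus (c) follows from Taylor's formula.

\emph{The case $\kappa=0$.} Property (a) is clear. Since $\dv v=0$, we have $\det DF=1+O(h^2)$, which gives (b). Since $C\cdot\nabla U=0$, we have $\cE=h^2B+o(h^2)$ on $\{U\le R\}$.

\emph{The case $\kappa>0$.} The matrix $a^{1/2}$ need not be smooth at the critical points, so we rescale. For a regular point $y$ and $|w|\le1/2$, put
\[
v^y(w)=\frac{v(y+r(y)w)}{r(y)},\qquad b^y(w)=\frac{b(y+r(y)w)}{r(y)} .
\]
We claim that these functions are bounded in every $\mathcal C^k$, uniformly in $y$. For $v^y$ this follows from $v=O(r)$. For $y$ in a compact set, the matrix $a(y+r(y)w)/r(y)^2$ is bounded in every $\mathcal C^k$. It has a simple eigenvalue $0$, and by Condition~\ref{C:fast} its other eigenvalues lie in a fixed compact subset of $(0,\infty)$. The Cauchy integral formula for its square root proves the claim for $b^y$. In particular $v$ and $b$ are Lipschitz. So $F-\mathrm{id}$ has size and Lipschitz constant $O(h^{1/4})$, which gives (a).

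For small $\theta=(\theta_0,\theta')\in\RR\times\RR^d$, let $j(\theta,y)$ be the Jacobian determinant at $y$ of the inverse of the map $z\mapsto z+\theta_0v(z)+b(z)\theta'$. Jacobian determinants are unchanged by the rescaling. By the implicit function theorem, the $\theta$-derivatives of $j$ up to order four are bounded, uniformly in regular $y$ and small $\theta$. Expanding at $\theta=0$ gives
\[
\EE j\bigl((h,\sqrt h\,\bar\zeta),y\bigr)=1+hj_1(y)+O(h^2)
\]
uniformly in $y$, with $j_1$ bounded and independent of $h$. For $\varphi\in\mathcal C_c^\infty$, a change of variables gives
\[
\int\varphi\;\EE j\,dy=\int\EE\varphi(F(z))\,dz=\int\varphi\,dz+h\int\chi^2\hL\varphi\,dz+O(h^2).
\]
The last integral vanishes by \eqref{E:structure}. Hence $j_1=0$ almost everywhere, and (b) follows from $h^2=O(\delta)$.

On $\{U\le R\}$, expansion of $U$ to fourth order gives $\EE\cE=h\hL U+h^2B+o(h^2)$, with $B$ as in \eqref{E:BVeuler}. Here $\hL U=0$. Put $M=a^{1/2}D^2U\,a^{1/2}$. Since $a^{1/2}\nabla U=0$ and $\wt C\cdot\nabla U=-\frac12\tr M$,
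\[
\cE=\tfrac h2\bigl(\bar\zeta^TM\bar\zeta-\tr M\bigr)+O\bigl(h^{3/2}(1+|\zeta|^3)\bigr).
\]
Therefore $\EE\cE^2=\frac12h^2\tr M^2+o(h^2)=h^2V+o(h^2)$.

In both cases \eqref{E:taylor} becomes
\begin{equation}\label{E:defect}
\EE f(F(z))-f(z)=h^2\bigl(Bg'+\tfrac12Vg''\bigr)(z)+o(h^2).
\end{equation}
This is (d) with $f_\delta=f$, and Proposition~\ref{P:abstract} applies.
\end{proof}

\begin{remark}
The theorem in \cite{LS} also allows the two substeps to differ from Euler--Maruyama steps by errors of $L^2$ norm $O(h^{3/2})$ and $O(\delta^{3/2})$. Under its assumption $h^{3/2}=o(\delta)$, these errors have $L^2$ norm $o(\delta)$, and they exceed $\sqrt\delta$ with probability $o(\delta)$. They can therefore be included in $e(z)$. So Proposition~\ref{P:abstract} covers that class of integrators too, with $\lambda=0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:other}]
(i) Put $s=\sqrt h$ and $F(z)=\psi(s\chi(z),z,\zeta)$. Then (a), (c) and \eqref{E:close} are immediate. The function $j(s,y)=\EE\det D(F^{-1})(y)$ is smooth, and equals $1$ for $y$ outside a compact set. For $\varphi\in\mathcal C_c^\infty$, Definition~\ref{D:order} and \eqref{E:structure} give
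\[
\int\varphi\,j\,dy=\sum_{k=0}^p\frac{h^k}{k!}\int\chi^{2k}\hL^k\varphi\,dz+O(h^{p+1})=\int\varphi\,dz+O(s^{2p+2}).
\]
So the Taylor coefficients of $j$ in $s$ of orders $1,\dots,2p+1$ vanish. Thus $j=1+O(h^{p+1})$ uniformly, which gives (b).

Apply Definition~\ref{D:order} to $U$ and $U^2$, which are annihilated by $\hL$. On $\{U\le R\}$ we find that $\EE\cE$ and $\EE\cE^2$ are $O(s^{2p+2})$. Since $\cE$ is smooth in $(s,z)$, it follows that
\[
\EE\cE=s^{2p+2}B+O(s^{2p+3}),\qquad \cE=s^{p+1}\cE_0(z,\zeta)+O(s^{p+2})\quad\text{almost surely},
\]
with smooth $B$ and $\cE_0$. In particular $V=\EE\cE_0^2$. The method fixes the critical points, so $\cE$ and $\nabla_z\cE$ vanish there for all $s$. Hence $B$ and $\cE_0$ are $O(r^2)$, and $(B,V)$ is admissible. Now \eqref{E:taylor} gives (d) with $f_\delta=f$.

(ii) A linear change of variables makes $J$ canonical. By backward error analysis \cite[Theorems IX.1.2 and IX.3.1]{HLW}, there are smooth functions $U_1,\dots,U_N$ on $\RR^d$ with the following property. If $U_h=U+\sum_{k=1}^Nh^kU_k$, then $\Psi_h$ differs from the time-$h$ flow of $J\nabla U_h$ by $O(h^{N+1})$, locally uniformly. This is $o(\delta)$.

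On a ball containing $\{U\le R+3\}$, multiply $J\nabla U_h$ by the cutoff $\chi$ evaluated at $U_h$ in place of $U$. Extend this field by zero. For small $h$ it is smooth, compactly supported and divergence free. Let $F$ be its time-$h$ flow. Then (a), (b), (c) and \eqref{E:close} hold.

Given $g\in\cT_R$, choose inside each edge $I_i$ a compact interval, below level $R$, whose interior contains the support of $g'$ on that edge. Put $f_\delta=g(U_h,i)$ over this interval, and $f_\delta=g\circ Q$ elsewhere. For small $h$ the definitions agree near the endpoints, and $f_\delta\to g\circ Q$ in $\mathcal C^2$. Locally $f_\delta$ is a function of $U_h$, so $f_\delta\circ F=f_\delta$. This is (d) with $\lambda=0$.

In both cases Proposition~\ref{P:abstract} completes the proof.
\end{proof}

\subsection{Outside the window}\label{S:necessity}

\begin{proof}[Proof of Theorem~\ref{T:main}(iii)]
If $U$ has a saddle, the level components of some edge accumulate at it. That edge also carries a half box, on which $|\nabla U|$ is bounded below. So $|\nabla U|$ is not constant on some $d_i(x)$, as asserted.

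Sufficiency is part (i). If one of the two step-size conditions fails, then along a subsequence we are in one of the three cases below. We show that each excludes local convergence to $Y$. All processes are stopped at a large level below $R$.

\emph{Case 1: $h/\delta\to\gamma<\infty$.} The proof of \eqref{E:fastgen} used only $h^2=O(\delta)$, so $\delta^{-1}(P\varphi-\varphi)\to(\cL_0+\gamma\hL)\varphi$ uniformly. The standard diffusion approximation theorem \cite[Sections 11.1 and 11.2]{SV} shows that $\bar Z$ converges to the elliptic diffusion $Z^*$ with this generator.

Choose a ball over the inside of an edge on which $|\nabla U|^2\neq\wh{|\nabla U|^2}\circ Q$. Choose $g\in\cT_R$ with $g'\ne0$ on this ball. The quadratic variations of $g(Q(Z^*))$ and $g(Y)$ have time derivatives
\[
2\beta\bigl((g')^2|\nabla U|^2\bigr)(Z^*_t)\qquad\text{and}\qquad2\beta\bigl((g')^2\wh{|\nabla U|^2}\bigr)(Y_t).
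\]
Quadratic variation is a functional of the path. If $Q(Z^*)$ had the law of $Y$, the second formula would therefore also hold with $Q(Z^*)$ in place of $Y$. This is impossible, because $Z^*$ visits the ball with positive probability.

For the other two cases, choose a shell $\Sigma=Q^{-1}([x_1,x_2]\times\{i\})$ over the inside of an edge, so close to a minimum that $D^2U>0$ on $\Sigma$. If $\kappa>0$, then $V>0$ on $\Sigma$. If $\kappa=0$, then $V=0$ and $B>0$ on $\Sigma$. Take $g\in\cT_R$ equal to $e^{Lx}$ near $[x_1,x_2]\times\{i\}$. For large $L$,
\begin{equation}\label{E:positive}
Bg'+\tfrac12Vg''\ge c_0>0\quad\text{on }\Sigma .
\end{equation}
Also, for some $t_1<t_2$, the process $Y$ stays in the interior of $Q(\Sigma)$ throughout $[t_1,t_2]$ with positive probability.

\emph{Case 2: $h^2/\delta\to\lambda\in(0,\infty)$.} Then $h/\delta\to\infty$, and the limit is $Y^\lambda$ by (i). If it had the law of $Y$, then $\int_0^t(\cL^\lambda g-\cL^0g)(Y_s)\,ds$ would be a continuous martingale of finite variation, and hence zero. This contradicts \eqref{E:positive}.

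\emph{Case 3: $h^2/\delta\to\infty$.} Outside an event of probability $o(h^2)$, a step from $z\in\Sigma$ equals $F(z)+\sqrt{2\beta\delta}\,\eta+O(\delta)$, with $F$ as in the proof of (i). The expansion \eqref{E:defect} does not involve $\delta$. Hence the expected increment of $g\circ Q$ in a step from $\Sigma$ is at least
\[
c_0h^2-o(h^2)-O(\delta)\ge\tfrac12c_0h^2 .
\]
Since $g$ is bounded, optional stopping bounds the expected number of steps needed to leave $\Sigma$ by $c/h^2$, from any starting point. The expected exit time is thus at most $c\delta/h^2\to0$. So the probability that $\bar Z$ stays in $\Sigma$ throughout $[t_1,t_2]$ tends to zero. By the portmanteau theorem, $Q(\bar Z)$ does not converge locally to $Y$.
\end{proof}

\end{document}
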